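# The Efficiency Bound for Heteroscedasticity-Based Mendelian Randomization with Many Weak Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** GENIUS-MAWII estimates a causal effect from $m$ pleiotropic variants that weakly affect the variance of the exposure. Its authors left efficiency in this regime open. We find the exact asymptotic minimax bound. The information equals the classical information of the moment conditions multiplied by $\kappa^2$, the fraction of the variance effects that can be predicted from each variant's association with the whole joint distribution of the traits. When $\kappa>0$, a closed-form estimator attains the bound, even if the concentration parameter diverges more slowly than $\sqrt m$. We also characterize when GENIUS-MAWII is efficient. The results assume linear mean models without adjustment covariates, $m^3/n\to0$, a smooth residual law on which the variants act weakly, moment conditions, and a convergent empirical distribution of variant effects. Pleiotropic effects on the means may be of any size.

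*Keywords:* Causal inference; empirical Bayes; heteroscedastic errors; many weak moments; pleiotropy; semiparametric efficiency

## 1 Introduction

### 1.1 Efficiency with many weak invalid instruments

In Mendelian randomization (MR), single nucleotide polymorphisms (SNPs) serve as instrumental variables (IVs). The GENIUS strategy lets every SNP affect the outcome directly, and identifies the causal effect from the SNPs' effects on the exposure variance (Lewbel, 2012; Tchetgen Tchetgen et al., 2021). These effects are small. Ye et al. (2024) therefore combine many of them in a continuous updating estimator (CUE), called GENIUS-MAWII. Its variance is the classical generalized method of moments (GMM) variance plus a penalty for estimating the variance effects. They pose semiparametric efficiency in this regime as an open problem.

With a fixed number of strong moments, no other function of the data improves on efficient GMM (Chamberlain, 1987). The GENIUS setting suggests that this fails for many weak moments. A SNP that changes a variance usually changes other features of the trait distribution too, and those may be easier to detect. In the application of Ye et al., the F-statistic is 11.1 for the variance effects and 59.7 for the mean effects. Pleiotropy makes the mean effects useless for identification, but they can still reveal which variance effects are large. We determine how much can be gained from all such information.

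### 1.2 Prior work

Newey and Windmeijer (2009) derived the limit law of the CUE under many weak moments. Ye et al. (2024), Wang et al. (2025) and Zhang et al. (2025) added estimated nuisance functions. These are results about particular estimators.

Optimality with many valid IVs has been studied under normal errors by Hahn (2002) and Chioda and Jansson (2009), and within classes of estimators by Kolesár (2018) and Sølvsten (2020). Cattaneo et al. (2012) adapt to non-normal errors with a fixed number of IVs. In these models the IVs only shift locations, which rules out the heteroscedasticity that GENIUS needs. Van der Laan et al. (2025) give an efficiency theory for nonparametric IV regression with many weak valid instruments. Kaji (2021) and Andrews and Mikusheva (2022) study optimality when identification is too weak for consistency. Mikusheva and Sun (2022) show that, for an unrestricted Gaussian first stage, consistency requires the concentration parameter to dominate $\sqrt m$.

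Replacing an incidental parameter by its posterior mean is a classical idea in semiparametric mixture models (Lindsay, 1985; Bickel and Ritov, 1987; van der Vaart, 1996). Zhao et al. (2019) use it in summary-data MR. This is the closest line of work to ours. It starts from a finite-dimensional likelihood for each incidental parameter, whereas we must derive an infinite-dimensional one from individual data that obey only moment restrictions. Borrowing information across traits is also established practice (Turley et al., 2018; Chattopadhyay and Chatterjee, 2026).

### 1.3 Our contributions

We work in model (1) below, which has linear means and no adjustment covariates. Assumptions 1–3 require $m^3/n\to0$, weak effects on a smooth residual law, and convergence of the empirical distribution of SNP effects.

1. Theorem 1 gives a minimax lower bound for all estimators, separately for each limiting distribution of SNP effects. It is expressed through a number $\kappa\in[0,1]$ defined by a white noise experiment.
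2. Theorem 2 shows that when $\kappa>0$, an explicit estimator with a slowly growing number of basis functions attains the bound and has valid standard errors.
3. Theorem 3 gives a necessary and sufficient condition for GENIUS-MAWII to be efficient. It also determines when the rate of an oracle who knows the variance effects is attainable, including below the $\sqrt m$ threshold.

Section 2 sets up the model, Sections 3–5 present these results, and Section 6 discusses their scope. Proofs are in the supplement.

## 2 Review of the GENIUS model

We observe $n$ independent copies of a vector $Z^{\rm raw}$ of $m$ SNPs and a vector $W\in\mathbb R^p$ of traits, with $p\ge2$ fixed. The exposure is $W_1=A$ and the outcome is $W_2=Y$. Any further coordinates are auxiliary traits, whose causal role is unrestricted. Let $\Sigma=\operatorname{Var}(Z^{\rm raw})$ and $Z=\Sigma^{-1/2}(Z^{\rm raw}-EZ^{\rm raw})$. The model is

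$$
W=w_0+\Gamma^TZ+R,\qquad E(R\mid Z)=0,\qquad E\{R_1(R_2-\beta R_1)\mid Z\}\ \text{is constant}. \tag{1}
$$

Here $\beta$ is the causal effect, and nothing ties the columns of $\Gamma\in\mathbb R^{m\times p}$ to $\beta$. For $p=2$, this is the observed-data restriction in Theorem 1 of Ye et al., together with their linear mean models. The law $P_n$ of the data may change with $n$. Below, $L$ is a constant and $|\cdot|$ is the Euclidean norm.

**Assumption 1 (instruments).** $m\to\infty$ and $m^3/n\to0$. The eigenvalues of $\Sigma$ lie in $[1/L,L]$, $|Z|^2\le Lm$, and $E(b^TZ)^4\le L|b|^4$ for all $b$.

The growth condition is that of Ye et al. The other conditions hold, for example, for independent, well-conditioned linkage blocks of bounded size.

**Assumption 2 (weak effects on the residual).** There is a fixed law $Q$ on $\mathbb R^p$ with mean zero, ten finite moments and a positive density $q$. The function $\sqrt q$ has two square-integrable weak derivatives, and $\ell=-\nabla q/q\in L^5(Q)$. Given $Z=z$, the residual $R$ has density $q(r)\{1+\eta_n(z,r)\}$, where

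$$
E\int\eta_n(Z,r)^2\,dQ(r)\le Lm/n,\qquad E|R|^{10}\le L .
$$

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and $\mathcal H$ for its mean-zero subspace. The effect of SNP $j$ on the residual distribution is the function

$$
s_j(r)=\sqrt n\,E\{Z_j\eta_n(Z,r)\}\in\mathcal H,\qquad\text{so that}\qquad \langle s_j,f\rangle=\sqrt n\,E\{Z_jf(R)\}.
$$

Bessel's inequality gives $\sum_j\|s_j\|^2\le Lm$. Let $x(r)$ and $y(r)$ be $r_1^2$ and $r_1r_2$, centered under $Q$. Model (1) implies $\langle s_j,r\rangle=0$ and $\langle s_j,y-\beta x\rangle=0$. Define the variance effects, the concentration parameter and the normalized variance effects by

$$
g_j=\langle s_j,x\rangle,\qquad \mu^2=\sum_jg_j^2,\qquad u_j=\sqrt m\,g_j/\mu .
$$

Thus $\mu^2=O(m)$. This is the range in which the many weak moment penalty matters.

To allow mean effects of any size, let $\Lambda_n$ be the inverse of the lower Cholesky factor of $\operatorname{Var}_Q(R)+n\Gamma^T\Gamma/m$. Put $a_j=\sqrt n\,\Lambda_n\Gamma_j$, where $\Gamma_j\in\mathbb R^p$ is row $j$ of $\Gamma$. Then $\Lambda_n$ is bounded and $\sum_j|a_j|^2\le pm$.

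**Assumption 3 (architecture).** $\beta\to\beta_0$, $\mu\to\infty$ and $\Lambda_n\to\Lambda$. The empirical distribution of $(a_j,s_j,u_j)$, $j\le m$, converges in quadratic Wasserstein distance to a law $\Pi$ on $\mathbb R^p\times\mathcal H\times\mathbb R$.

We call $(Q,\beta_0,\Lambda,\Pi)$ the *architecture*. The SNP effects are fixed parameters, and $\Pi$ has no parametric form. A singular $\Lambda$ means that some mean effects are strong.

Set

$$
\rho=y-\beta_0x,\quad \sigma^2=\|\rho\|^2,\quad \pi=\langle x,\rho\rangle/\sigma^2,\quad x^\perp=x-\pi\rho,\quad v=\|x^\perp\|^2 .
$$

Under Assumption 3, $\nu_n=\mu/\sqrt m$ has a limit $\nu\ge0$. A draw $(a,s,u)$ from $\Pi$ has $Eu^2=1$ and satisfies

$$
\langle s,1\rangle=0,\qquad \langle s,r\rangle=0,\qquad \langle s,\rho\rangle=0,\qquad \langle s,x\rangle=\nu u. \tag{2}
$$

Ye et al. require $m/\mu^2$ to be bounded, which here means $\nu>0$.

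## 3 Semiparametric theory

We first describe what the sample reveals about one SNP. Draw $(a,s,u)$ from $\Pi$. Let $\bar a$ be the component of $a$ orthogonal to the range of $\Lambda$. This part of the mean effect is strong enough to be measured without error. The rest of the SNP's effect is the function

$$
\theta=s+c^T\ell,\qquad\text{where $c$ minimizes }\|s+c^T\ell\|\text{ subject to }\Lambda c=a-\bar a. \tag{3}
$$

If all mean effects are weak, then $\Lambda$ is invertible and $\bar a=0$. In that case $\theta=s+(\Lambda^{-1}a)^T\ell$ is the SNP's score for the joint distribution of the traits.

Let $N$ be an independent white noise on $\mathcal H$, that is, a centered Gaussian process with $EN(f)N(f')=\langle f,f'\rangle$. Write $\theta+N$ for the process $f\mapsto\langle\theta,f\rangle+N(f)$. Define

$$
\kappa^2=E\big[\{E(u\mid \bar a,\ \theta+N)\}^2\big]\in[0,1]. \tag{4}
$$

Let $\Phi$ be the standard normal distribution function.

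**Theorem 1.** *Let $(P_n)$ satisfy (1) and Assumptions 1–3. Take any estimators $\tilde\beta_n$ and any $t>0$. There is a sequence $(P_n')$ satisfying (1) and Assumptions 1–3, possibly with a larger $L$, that has the same SNP distribution, the same architecture and $\mu(P_n')/\mu\to1$, for which*

$$
\liminf_{n\to\infty}P_n'\big\{\mu\,|\tilde\beta_n-\beta(P_n')|>t\big\}\ \ge\ 2\Phi(-\kappa t/\sigma).
$$

The estimators may depend on the architecture. The classical GMM information is $\mu^2/\sigma^2$, so the theorem says that at most $\kappa^2\mu^2/\sigma^2$ is available. If $\kappa=0$, no estimator has rate $1/\mu$ along all sequences with that architecture.

## 4 Estimation and inference

The estimator first computes association statistics between each SNP and many transformations of the traits. It then applies two-step GMM with the SNPs as observations.

**Association statistics.** Let $F_k(r)=r_k$ for $k\le p$, $F_{p+1}(r)=r_1^2$ and $F_{p+2}(r)=r_1r_2$. Let the remaining $F_k$ enumerate $(1+|t|)^{-2}\cos(t^Tr)$ and $(1+|t|)^{-2}\sin(t^Tr)$ over $t\in\mathbb Q^p$. We use the first $d\ge p+2$ of these functions.

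Let $\hat R_i$ be the least squares residuals of $W_i$ on $(1,Z_i^{\rm raw})$. Let $\tilde Z_i$ be $Z_i^{\rm raw}$ standardized by its sample mean and the symmetric square root of its sample covariance. Define the $m\times d$ matrix

$$
\hat X=n^{-1/2}\sum_i\tilde Z_i\,\big(W_i^T,F_{p+1}(\hat R_i),\dots,F_d(\hat R_i)\big).
$$

Let $\hat C_0$ be the sample covariance of the $d$-vectors with entries $\hat R_{ik}$ for $k\le p$ and $F_k(\hat R_i)-\hat J_k^T\hat R_i$ for $k>p$. Here $\hat J_k=n^{-1}\sum_i\nabla F_k(\hat R_i)$ accounts for estimation of the residuals.

Let $\hat\Lambda$ be the inverse lower Cholesky factor of the leading $p\times p$ block of $\hat X^T\hat X/m$, and let $\hat D=\operatorname{diag}(\hat\Lambda,I_{d-p})$. With $\hat X_j$ denoting row $j$ of $\hat X$, put

$$
\hat\xi_j=\hat D\hat X_j,\qquad \hat C=\hat D\hat C_0\hat D^T .
$$

**Moments across SNPs.** Let $h_1,h_2,\dots$ enumerate $\cos(t^T\xi)$ and $\sin(t^T\xi)$ over finitely supported rational sequences $t$. Allowing repetitions, order them so that $h_k$ has $|t|\le k$ and uses only the first $k$ coordinates. Let $H=(h_1,\dots,h_d)^T$, with Jacobian $\dot H$, and define

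$$
\hat T=m^{-1/2}\sum_{j=1}^m\big\{H(\hat\xi_j)\hat\xi_j^T-\dot H(\hat\xi_j)\hat C\big\}.
$$

The second term is the correction in Stein's (1981) identity. It removes the many weak moment bias.

Let $e_x$ and $e_y$ be coordinate vectors $p+1$ and $p+2$, and write $\hat T_x=\hat Te_x$ and $\hat T_y=\hat Te_y$. The first-step estimator is $\check\beta=\hat T_x^T\hat T_y/|\hat T_x|^2$. With $\check e=e_y-\check\beta e_x$, set

$$
\hat\Omega=\frac1m\sum_j\Big\{(\check e^T\hat C\check e)\,H(\hat\xi_j)H(\hat\xi_j)^T+\dot H(\hat\xi_j)\hat C\check e\,\check e^T\hat C\dot H(\hat\xi_j)^T\Big\},
$$

$$
\hat w=(\hat\Omega+I/d)^{-1}\hat T_x,\qquad \hat\beta=\frac{\hat w^T\hat T_y}{\hat w^T\hat T_x},\qquad \hat V=\frac{\hat w^T\hat\Omega\hat w}{(\hat w^T\hat T_x)^2}.
$$

**Theorem 2.** *Suppose that (1) and Assumptions 1–3 hold and $\kappa>0$. Let $d\to\infty$ so slowly that $d^k(m^3/n+1/\mu)\to0$ for every fixed $k$. Then*

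$$
\frac{\hat\beta-\beta}{\hat V^{1/2}}\xrightarrow{d}N(0,1),\qquad \mu^2\hat V\le\frac{\sigma^2}{\kappa^2}+o_p(1).
$$

*Consequently, $\limsup_n P_n(\mu|\hat\beta-\beta|>t)\le2\Phi(-\kappa t/\sigma)$ for every $t>0$.*

If $\mu$ and $n/m^3$ grow at least as fast as positive powers of $n$, one may take $d\asymp\log n$. Theorem 2 applies along every sequence that Theorem 1 can produce. The exact asymptotic minimax variance at each architecture with $\kappa>0$ is therefore

$$
\frac{\sigma^2}{\kappa^2\mu^2}.
$$

## 5 Weak identification and comparison with GENIUS-MAWII

When $\nu>0$, the variance in Theorem 2 of Ye et al. is asymptotic to $\sigma^2/(\kappa_{\rm CUE}^2\mu^2)$, where

$$
\kappa_{\rm CUE}^2=\frac{\nu^2}{\nu^2+v}. \tag{5}
$$

This is verified in Section S4. It is the value of (4) when $u$ is predicted by a multiple of the single statistic $(\theta+N)(x^\perp)$.

Let $\theta_1$ be the component of $\theta$ orthogonal to $x^\perp$. Let $\gamma$ be the first column of $\Gamma$, and let $F_{\rm IV}=1+n|\gamma|^2/\{m\operatorname{Var}_Q(R_1)\}$ be the population F-statistic of these mean effects.

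**Theorem 3.** *Under (1) and Assumptions 1–3:*

*(a) $\kappa>0$ if and only if $E(u\mid a,s)$ is not almost surely zero.*

*(b) If $\nu>0$, then $\kappa^2\ge\kappa_{\rm CUE}^2$. Equality holds if and only if $u$ is standard normal and independent of $(\bar a,\theta_1)$.*

*(c) If $\gamma\ne0$, then $\kappa^2\ge\lim_n\cos^2(g,\gamma)\,(1-1/F_{\rm IV})$, where $\cos(g,\gamma)=g^T\gamma/(|g||\gamma|)$.*

*(d) If $\nu>0$ and $K=E(\theta\otimes\theta)$, then $\kappa^2\ge\nu^{-2}\langle x,K^2(K+I)^{-1}x\rangle$. Equality holds when $\Lambda$ is invertible and $\theta$ is centered Gaussian.*

By (b), GENIUS-MAWII is efficient exactly when the variance effects are centered normal and independent of everything else that a SNP does.

**Related mean and variance effects.** Mean and variance effects are known to be related for traits such as body mass index (Young et al., 2018). Suppose that $\cos^2(g,\gamma)$ stays away from zero and $F_{\rm IV}$ stays away from one. By (c), $\kappa>0$, whatever the pleiotropic effects are. Theorem 2 then gives rate $1/\mu$ however slowly $\mu$ diverges, for example at $\mu^2=m^{1/4}$.

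This does not conflict with Mikusheva and Sun (2022), whose experiment contains no auxiliary associations. The comparison also shows that the efficiency loss of GENIUS-MAWII is unbounded. If $g\propto\gamma$ and $F_{\rm IV}=2$, then $\kappa^2\ge1/2$, while (5) tends to zero with $\nu$.

**Normal errors.** Let $p=2$ and $e=R_2-\beta_0R_1$. Given $Z$, let $(R_1,e)$ be centered normal with variances $1+g^TZ/\sqrt n$ and $1$ and covariance $\omega\in(-1,1)$, which measures confounding. Then $s=\nu u\varphi$, where $\varphi$ is the score for the variance of $R_1$. Direct calculation gives

$$
\varphi\perp\ell,\qquad\|\varphi\|^2=\frac1{2(1-\omega^2)^2},\qquad \langle\varphi,x^\perp\rangle=1,\qquad v=\frac{2(1-\omega^2)}{1+\omega^2}.
$$

Suppose that $\nu>0$ and $\omega\ne0$. Then $\|\varphi\|^2v=1/(1-\omega^4)>1$, so $\varphi$ is not proportional to $x^\perp$ and $\theta_1$ determines $u$. By (b), GENIUS-MAWII is inefficient for every distribution of effects in this model. If $u$ is standard normal and independent of $a$, the optimal many weak moment penalty is $1-\omega^4$ times that of the CUE.

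## 6 Discussion

Under many weak moments, associations that the model leaves unrestricted affect first-order efficiency, because they help to estimate the Jacobian of the moments. For the same reason, the F-statistic of the variance effects does not by itself determine how well $\beta$ can be estimated. When $\kappa>0$, $\hat V$ measures the precision that $\hat\beta$ achieves.

The results are asymptotic in $m$, and we have not studied finite-sample performance. They do not cover adjustment covariates, strong heteroscedasticity, or a few SNPs carrying a fixed share of the signal. When $\kappa=0$, we show that rate $1/\mu$ is unattainable but do not find the best rate.

## Supplement: proofs

Write $P_0$ for the product of the law of $Z$ and $Q$, and $E_0$ for its expectation. Constants $C$ may change from line to line. Write $\tilde O(b)$ for $O_p(d^Cb)$, and put

$$
\delta=(m^3/n)^{1/4}+m^{-1/20}.
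$$

Under the condition of Theorem 2, $\tilde O(\delta+1/\mu)=o_p(1)$, because $\mu^2\le Cm$.

### S1 Lemmas

Integration by parts gives $\langle\ell,F_k\rangle=J_k:=\int\nabla F_k\,dQ$. In particular, $\int\ell r^TdQ=I$ and $x,y\perp\ell$. Also $\int\ell\,dQ=0$. Define

$$
\phi_k=r_k\quad(k\le p),\qquad \phi_k=F_k-\int F_k\,dQ-J_k^Tr\quad(k>p).
$$

Then $\phi_{p+1}=x$ and $\phi_{p+2}=y$. The map $f\mapsto f-\int f\,dQ-\langle\ell,f\rangle^Tr$ is a bounded projection onto $\mathcal H\cap\ell^\perp$. Trigonometric polynomials are dense in $L^2(Q)$, so the $\phi_k$ with $k>p$ span a dense subspace of $\mathcal H\cap\ell^\perp$.

Suppose that $(Z,R)$ has density $1+\eta$ relative to $P_0$, with $E_0\eta^2\le Cm/n$. Let $Z^+=(1,Z^T)^T$. The Cauchy–Schwarz inequality and Assumption 1 give

$$
\Big\|E\{Z^+Z^{+T}f(R)\}-I\int f\,dQ\Big\|_{\rm op}\le C\|f\|\sqrt{m/n}. \tag{S1}
$$

We use the following theorem of Zhai (2018). Consider $n$ independent and identically distributed centered vectors in $\mathbb R^k$, each of norm at most $B$. Their sum divided by $\sqrt n$ is within $5\sqrt k\,B(1+\log n)/\sqrt n$, in quadratic Wasserstein distance, of the centered normal law with the same covariance.

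**Lemma S1.** *Let $(Z_i,R_i)$ be independent draws from a law as in (S1). Let $f:\mathbb R^p\to\mathbb R^d$ have coordinates with uniformly bounded fifth moments under this law and under $Q$. On an enlarged probability space there is a matrix $\mathcal G$ with $m$ independent $N(0,\int ff^TdQ)$ rows such that*

$$
\Big\|n^{-1/2}\sum_i\{Z_if(R_i)^T-EZf(R)^T\}-\mathcal G\Big\|_F=\tilde O(\delta).
$$

*Proof.* Let $\chi=Zf(R)^T$ and $\chi'=\chi1\{|f(R)|\le m^{2/5}\}$. Then $E\|\chi-\chi'\|_F^2\le Cd^Cm^{-1/5}$. This bounds the mean squared distance between the two centered, normalized sums. It also bounds that between their Gaussian counterparts, if these are given the joint covariance of $(\chi,\chi')$.

Zhai's theorem couples the sum for $\chi'$ to its Gaussian counterpart with error $C\sqrt d\,m^{7/5}\log n/\sqrt n$. This is $O(\sqrt d\,m^{-1/20})$, because eventually $n\ge m^3$.

By (S1), the covariance $\Sigma_1$ of $\chi$ is within $Cd\sqrt{m/n}$ of the covariance $\Sigma_2$ of $\mathcal G$ in operator norm. The two Gaussians can be coupled with error

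$$
\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_F\le\sqrt{md}\,\|\Sigma_1-\Sigma_2\|_{\rm op}^{1/2}\le Cd\,(m^3/n)^{1/4}.\qquad\square
$$

**Lemma S2.** *Let $\xi$ be the infinite vector whose first $p$ coordinates are $a+\Lambda N(r)$ and whose $k$th coordinate, for $k>p$, is $\langle s,\phi_k\rangle+N(\phi_k)$. Then $E(u\mid\xi)=E(u\mid\bar a,\theta+N)$.*

*Proof.* By (2) and (3), $\langle\theta,r\rangle=c$. Hence $a+\Lambda N(r)=\bar a+\Lambda(\theta+N)(r)$, and the two terms lie in orthogonal subspaces. For $k>p$, $\xi_k=(\theta+N)(\phi_k)$.

Observing $\xi$ is therefore equivalent to observing $\bar a$ and the restriction of $\theta+N$ to the span of $\mathcal H\cap\ell^\perp$ and the coordinates of $\Lambda r$. The orthogonal complement of this space in $\mathcal H$ is $\{b^T\ell:\Lambda b=0\}$. By the minimization in (3), $\theta$ is orthogonal to that complement. The unobserved part of $\theta+N$ is thus noise independent of $(u,\xi)$. $\square$

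**Lemma S3.** *Let $D_n=\operatorname{diag}(\Lambda_n,I_{d-p})$, $\phi=(\phi_1,\dots,\phi_d)^T$ and $C_n=D_n(\int\phi\phi^TdQ)D_n^T$. Let $\bar\xi_j=(a_j^T,\langle s_j,\phi_{p+1}\rangle,\dots,\langle s_j,\phi_d\rangle)^T$. Under (1) and Assumptions 1–2, there are independent $\xi_j\sim N(\bar\xi_j,C_n)$ such that*

$$
\Big(\sum_j|D_n\hat X_j-\xi_j|^2\Big)^{1/2}=\tilde O(\delta),\qquad D_n\hat C_0D_n^T=C_n+\tilde O(m/\sqrt n),\qquad \hat DD_n^{-1}=I+\tilde O(m^{-1/2}).
$$

*Proof.* The $\phi_k$ have uniformly bounded second derivatives, and $|\phi_k(r)|\le C(1+|r|^2)$. All moment bounds below are therefore uniform in $k$.

A variance calculation gives $\|n^{-1}\sum_iZ_i^+Z_i^{+T}-I\|_F=O_p(m/\sqrt n)$. Hence $\tilde Z_i=M(Z_i-\bar Z)$ with $\|M-I\|_{\rm op}=O_p(m/\sqrt n)$. Also $\hat R_i-R_i=-B^TZ_i^+$ with $\|B\|_F=O_p(\sqrt{m/n})$. It follows that

$$
\sum_i|\hat R_i-R_i|^2=O_p(m),\qquad \max_i|\hat R_i-R_i|=O_p(m/\sqrt n).
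$$

The first $p$ columns of $M^{-1}\hat X$ equal

$$
\sqrt n\,\hat S\Gamma+n^{-1/2}\sum_iZ_iR_i^T+O_p(\sqrt{m/n}),
$$

where $\hat S$ is the sample covariance of $Z$.

In a column $k>p$, the normal equations allow us to replace $F_k(\hat R_i)$ by $\phi_k(\hat R_i)$. Expand this about $R_i$.

- The quadratic remainder contributes at most $C\sqrt{m/n}\sum_i|\hat R_i-R_i|^2=O_p(\sqrt{m^3/n})$.
- Since $\int\nabla\phi_k\,dQ=0$, (S1) and a variance calculation give $\|n^{-1}\sum_iZ_i^+Z_i^{+T}\partial_l\phi_k(R_i)\|_{\rm op}=O_p(m/\sqrt n)$ for each $l$. The linear term therefore also contributes $O_p(\sqrt{m^3/n})$.
- Removing $\bar Z$ from the leading term costs $O_p(m/\sqrt n)$.

Column $k$ is thus $n^{-1/2}\sum_iZ_i\phi_k(R_i)+O_p(\sqrt{m^3/n})$.

After multiplication by $D_n^T$, the signal and noise matrices have Frobenius norm $\tilde O(\sqrt m)$. Replacing $M$ and $\hat S$ by $I$ therefore costs $\tilde O(\sqrt{m^3/n})$. Lemma S1 now gives the first claim.

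We have $\hat J_k-J_k=O_p(m/\sqrt n)$. Up to constants common to all $i$, the vectors defining $\hat C_0$ differ from $\phi(R_i)$ by $\tilde O(m/\sqrt n)(1+|R_i|)$. With (S1), this gives the second claim.

By the first claim and the definition of $\Lambda_n$, the leading $p\times p$ block of $D_n\hat X^T\hat XD_n^T/m$ is $I+\tilde O(m^{-1/2})$. Its inverse Cholesky factor is $\hat\Lambda\Lambda_n^{-1}$, which proves the third claim. $\square$

### S2 Proof of Theorem 1

Fix a small $\varepsilon>0$. Constants in Steps 3 and 4 may depend on $\varepsilon$.

**Step 1: a finite approximation to $\Pi$.** The space $C_c^\infty$ is dense in $L^2(Q)$. We can therefore approximate from $C_c^\infty$ while matching any finite set of inner products exactly.

Choose a finite-valued function $(a',s',u')$ of $(a,s,u)$ such that:

- its root mean squared distance from $(a,s,u)$ is at most $\varepsilon$;
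- $s'\in C_c^\infty$, $Eu'^2=1$, and $(s',u')$ satisfies (2);
- $\bar a'$ is a function of $\bar a$.

For the last property, discretize $\bar a$ and $a-\bar a$ separately. To enforce (2), add small multiples of $C_c^\infty$ functions dual to the linearly independent functions $1,r_1,\dots,r_p,\rho,x$. Let $\chi$ be the one dual to $x$.

Define $c'$, $\theta'$ and $\kappa'$ by (3) and (4). The map (3) is bounded and linear in $(a,s)$, so $E\|\theta'-\theta\|\le C\varepsilon$. The laws of $(u,\bar a,\theta'+N)$ and $(u,\bar a,\theta+N)$ are then within $C\varepsilon$ in total variation. The minimum mean squared prediction error of a bounded variable is continuous in total variation. Truncating $u$, and using that $\bar a$ determines $\bar a'$, we obtain

$$
\limsup_{\varepsilon\to0}\kappa'\le\kappa. \tag{S2}
$$

Next choose $\rho_0\in C_c^\infty$ within $\varepsilon$ of $\rho-\langle\rho,r\rangle^T\ell$. Require it to have the same inner products as that function with $1,r,x,\rho,\chi$ and every value of $\theta'$. Put $\rho'=\rho_0+\langle\rho,r\rangle^T\ell$. Then

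$$
\|\rho'-\rho\|\le\varepsilon,\quad \rho'\perp\chi,\theta',\quad \rho_0\perp1,r,\quad \langle\rho_0,\rho\rangle=\sigma^2,\quad \langle\rho_0,x\rangle=\pi\sigma^2 .
$$

**Step 2: a prior on the model.** Draw $m$ independent copies $(a_j',s_j',u_j')$, which we call types. For fixed $\lambda\in\mathbb R$, define

$$
s_j^\lambda=s_j'+(\nu_n-\nu)u_j'\chi+\frac{\lambda u_j'}{\sigma^2\sqrt m}\rho_0,\qquad
\sqrt n\,\Gamma_j^\lambda=\Lambda_n^{-1}\bar a_j'+c_j'+\frac{\lambda u_j'}{\sigma^2\sqrt m}\langle\rho,r\rangle .
$$

Let $R$ given $Z=z$ have density $q(1+z^Ts^\lambda/\sqrt n)$, and let $W=\Gamma^{\lambda T}Z+R$. This is a density for large $n$, since the perturbation has mean zero and is uniformly $O(m/\sqrt n)$.

We have $E(R\mid Z)=0$, and

$$
\langle s_j^\lambda,x\rangle=\nu_nu_j'(1+\pi\lambda/\mu),\qquad \langle s_j^\lambda,\rho\rangle=\nu_nu_j'\lambda/\mu .
$$

So (1) holds exactly, with causal effect $\beta_\lambda=\beta_0+\lambda/(\mu+\pi\lambda)$. In particular, $\mu(\beta_\lambda-\beta_0)\to\lambda$.

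Moreover, $\sqrt n\,\Lambda_n\Gamma_j^\lambda=a_j'+o(1)$ uniformly in $j$, and $\Lambda\operatorname{Var}_Q(R)\Lambda^T+Eaa^T=I$. By the law of large numbers, the following hold with prior probability tending to one:

- the new normalizing matrix is $\{I+O(\varepsilon)\}\Lambda_n$;
- the new empirical distribution of effects is within $O(\varepsilon)$ of $\Pi$;
- the new value of $\mu$ is within a factor $1\pm\varepsilon$ of the old one.

Call such draws *typical*. The marginal law of $R$ is $Q$, so typical draws satisfy Assumption 2 with a constant that does not depend on $\varepsilon$.

**Step 3: the likelihood.** Reveal $\bar a_1',\dots,\bar a_m'$ to the statistician. Let $\Gamma_*$ have rows $\Lambda_n^{-1}\bar a_j'/\sqrt n$. The data are then equivalent to $Z$ and

$$
R_*=W-\Gamma_*^TZ=R+\Delta(Z),\qquad \Delta(z)=(\Gamma^\lambda-\Gamma_*)^Tz,
$$

where $E|\Delta(Z)|^4\le C(m/n)^2$.

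The conditional root density of $R$ is $\sqrt q\{1+z^Ts^\lambda/(2\sqrt n)\}$, with an $L^2$ error $O(m/n)$. Translation by $\Delta$ changes $\sqrt q$ by $\Delta^T\ell\sqrt q/2$, with $L^2(dr)$ error at most $C|\Delta|^2$. It changes $z^Ts^\lambda\sqrt q$ by at most $|\Delta|\,\|\nabla(z^Ts^\lambda\sqrt q)\|_{L^2(dr)}$. By the fourth moment condition on $Z$, the root density of $(Z,R_*)$ relative to $P_0$ is

$$
1+\frac{z^T\theta^\lambda}{2\sqrt n}+O(m/n)\ \text{ in }L^2(P_0),\qquad
\theta_j^\lambda=\theta_j'+(\nu_n-\nu)u_j'\chi+\frac{\lambda u_j'}{\sigma^2\sqrt m}\rho'. \tag{S3}
$$

Write $\theta_j^\lambda=\tau_j^Tf$, where $f$ is a fixed finite orthonormal system in $\mathcal H\cap L^5(Q)$ whose last element is $\rho'/\|\rho'\|$. By Step 1,

$$
\tau_j=(\tau_j^\circ,\ \lambda k_0u_j'/\sqrt m),\qquad k_0=\|\rho'\|/\sigma^2,
$$

where $\tau_j^\circ$ is bounded and does not depend on $\lambda$.

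Put $f^\flat=f1\{|f|\le\sqrt n/m\}$ and $\psi(z,r)=n^{-1/2}\sum_jz_j\tau_j^Tf^\flat(r)$. Then

$$
|\psi|\le C,\qquad E_0\psi=0,\qquad E_0\psi^4\le C(m/n)^2,\qquad \int|f-f^\flat|^2dQ\le Cm^2/n .
$$

Consider the law with density $e^\psi/E_0e^\psi$ relative to $P_0$. Its root density differs from (S3) by $o(n^{-1/2})$ in $L^2(P_0)$. The corresponding $n$-sample laws thus differ by $o(1)$ in total variation, uniformly over the types. We may work with these exponential laws.

A Taylor expansion gives

$$
n\log E_0e^\psi=\tfrac12\sum_j|\tau_j|^2+O\big(\sqrt{m^3/n}\big).
$$

With $X_j=n^{-1/2}\sum_iZ_{ij}f^\flat(R_{*i})$, the density of the sample is therefore

$$
\exp\Big\{\sum_j\big(\tau_j^TX_j-|\tau_j|^2/2\big)+o(1)\Big\}. \tag{S4}
$$

The error does not depend on the data and is uniform over the types.

**Step 4: local asymptotic normality.** Let $\bar P_\lambda$ be the joint law of the revealed vectors and the sample, averaged over the prior. Write $X_j=(X_j^\circ,\zeta_j)$. Let $E_j$ average over the type of SNP $j$ given $\bar a_j'$, with weights proportional to the prior times $\exp(\tau_j^{\circ T}X_j^\circ-|\tau_j^\circ|^2/2)$. Because (S4) factorizes,

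$$
\log\frac{d\bar P_\lambda}{d\bar P_0}=\sum_j\log E_j\exp\Big(\frac{\lambda k_0u'\zeta_j}{\sqrt m}-\frac{\lambda^2k_0^2u'^2}{2m}\Big)+o(1).
$$

Since $u'$ is bounded, the sum equals

$$
\frac{\lambda k_0}{\sqrt m}\sum_j\zeta_jE_ju'+\frac{\lambda^2k_0^2}{2m}\sum_j\big\{\zeta_j^2\operatorname{Var}_j(u')-E_ju'^2\big\}+O\Big(m^{-3/2}\sum_j(1+|\zeta_j|^3)\Big). \tag{S5}
$$

Take $\lambda=0$ and condition on the types. The density of one observation is $1+\psi+O(\psi^2+m/n)$, which gives $\sum_j|EX_j-\tau_j|^2\to0$. Also $\int f^\flat f^{\flat T}dQ=I+O(m^2/n)$. By Lemma S1, the $X_j$ can be coupled to independent $N(\tau_j,I)$ vectors with total squared error $o_p(1)$.

Both $E_ju'$ and $E_ju'^2$ are bounded Lipschitz functions of $X_j^\circ$. By Cauchy–Schwarz, substituting the Gaussian vectors changes (S5) by $o_p(1)$.

After this substitution, the terms are independent and identically distributed under the prior. Each $\zeta_j$ is standard normal and independent of $(\bar a_j',X_j^\circ)$. Since $\nu_n\to\nu$, we have $E(E_ju')^2\to\kappa'^2$. Therefore, under $\bar P_0$,

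$$
\log\frac{d\bar P_\lambda}{d\bar P_0}=\lambda S_n-\frac{\lambda^2k_0^2\kappa'^2}{2}+o_p(1),\qquad S_n\xrightarrow{d}N(0,k_0^2\kappa'^2), \tag{S6}
$$

where $S_n$ does not depend on $\lambda$.

**Step 5: the risk bound.** Let $\lambda_i=i(2t+\varepsilon)$ for $i=0,\dots,K_0$, with $K_0=\lceil1/\varepsilon\rceil$. Put $\mathcal E_i=\mu(\tilde\beta_n-\beta_{\lambda_i})$. For large $n$, either $\mathcal E_i>t$ or $\mathcal E_{i+1}<-t$. By (S6) and Fatou's lemma,

$$
\bar P_{\lambda_i}(\mathcal E_i>t)+\bar P_{\lambda_{i+1}}(\mathcal E_{i+1}<-t)\ge\int\min(d\bar P_{\lambda_i},d\bar P_{\lambda_{i+1}})\ge2\Phi\{-(t+\varepsilon/2)k_0\kappa'\}-o(1).
$$

Summing over $i<K_0$ gives

$$
\max_i\bar P_{\lambda_i}(|\mathcal E_i|>t)\ge\frac{K_0}{K_0+1}\,2\Phi\{-(t+\varepsilon/2)k_0\kappa'\}-o(1).
$$

Some typical draw therefore gives a law from Step 2 whose error probability is at least this large, up to $o(1)$.

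Finally let $\varepsilon=\varepsilon_n\to0$ sufficiently slowly. The selected laws have the required architecture and concentration parameter. Since $k_0\to1/\sigma$, (S2) completes the proof. $\square$

### S3 Proof of Theorem 2

Use the vectors $\xi_j$ of Lemma S3. Put $e=e_y-\beta e_x$ and $\sigma_n^2=e^TC_ne$. Then $e^T\bar\xi_j=0$, $e_x^T\bar\xi_j=g_j$ and $\sigma_n\to\sigma$. Define

$$
b_n=\frac1m\sum_ju_jEH(\xi_j),\qquad
\Omega_n=\frac1m\sum_jE\big\{\sigma_n^2H(\xi_j)H(\xi_j)^T+\dot H(\xi_j)C_nee^TC_n\dot H(\xi_j)^T\big\}.
$$

**Step 1: reduction to independent terms.** For $B=\operatorname{diag}(B_1,I_{d-p})$ and $e'\in\{e,e_x\}$, let

$$
T(B,e')=m^{-1/2}\sum_j\big\{H(B\xi_j)\,e'^T\xi_j-\dot H(B\xi_j)BC_ne'\big\}.
$$

Gaussian integration by parts gives $ET(B,e)=0$ for every $B$, and $ET(I,e_x)=\mu b_n$. A second integration by parts gives $\operatorname{Var}T(I,e)=\Omega_n$. Also $T(I,e_x)=\mu b_n+\tilde O(1)$, since $\sum_jg_j^2\le Cm$.

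The first three derivatives of $H$ are bounded by powers of $d$. Lemma S3 and Cauchy–Schwarz give

$$
\hat Te'=T(\hat B,e')+\tilde O(\delta),\qquad \hat B=\hat DD_n^{-1}=I+\tilde O(m^{-1/2}).
$$

Uniformly near $B=I$, the first derivative of $T(B,e_x)$ and the second derivative of $T(B,e)$ are $\tilde O(\sqrt m)$. The first derivative of $T(B,e)$ at $I$ is a sum of independent centered terms. Its variance is at most $Cd^Cm^{-1}\sum_j(1+|a_j|^2)$, so it is $\tilde O(1)$. Taylor expansion yields

$$
\hat T_x=\mu b_n+\tilde O(1),\qquad \hat Te=T(I,e)+\tilde O(\delta),\qquad T(I,e)=\tilde O(1). \tag{S7}
$$

**Step 2: the information in the moments.** Let $w_n=(\Omega_n+I/d)^{-1}b_n$ and

$$
\mathcal J_n=b_n^Tw_n=\max_w\big\{2w^Tb_n-w^T\Omega_nw-|w|^2/d\big\}.
$$

We claim that

$$
\liminf_n\mathcal J_n\ge\kappa^2/\sigma^2. \tag{S8}
$$

Let $\xi$ be as in Lemma S2, let $C_\infty$ be the covariance of its noise, and put $e_0=e_y-\beta_0e_x$. For a fixed linear combination $h$ of the $h_k$, Assumption 3 gives

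$$
\liminf_n\mathcal J_n\ge2E\{uh(\xi)\}-\sigma^2Eh(\xi)^2-E\{\nabla h(\xi)^TC_\infty e_0\}^2 .
$$

By dominated convergence, this extends to trigonometric polynomials in finitely many coordinates with real frequencies.

Put $\xi^\perp=\xi-C_\infty e_0(e_0^T\xi)/\sigma^2$. By (2), $e_0^T\xi=N(\rho)$, which is independent of $(u,\xi^\perp)$. Hence $E(u\mid\xi)=E(u\mid\xi^\perp)$. If $h$ is a trigonometric polynomial in $\xi^\perp$, the derivative term vanishes. Such polynomials are dense among the square-integrable functions of $\xi^\perp$. Letting $h$ approach $E(u\mid\xi)/\sigma^2$ and applying Lemma S2 proves (S8).

Since $\kappa>0$, some fixed $k$ has $E\{uh_k(\xi)\}\ne0$. Hence $|b_n|$ is also bounded away from zero.

**Step 3: the limit law.** By (S7), $\check\beta-\beta=\tilde O(1/\mu)$. Lemma S3 and a variance bound then give $\hat\Omega=\Omega_n+\tilde O(\delta+1/\mu)$. The regularized inverses have norm at most $d$, so $\hat w/\mu=w_n+\tilde O(\delta+1/\mu)$. With $v_n=w_n^T\Omega_nw_n$, it follows that

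$$
\mu(\hat\beta-\beta)=\frac{w_n^TT(I,e)}{\mathcal J_n}+o_p(1),\qquad \mu^2\hat V=\frac{v_n}{\mathcal J_n^2}+o_p(1).
$$

By definition, $v_n\le\mathcal J_n$. Since $m^{-1}\sum_ju_j^2=1$, Cauchy–Schwarz gives $\sigma_n^2\mathcal J_n^2\le v_n$. With (S8), both $v_n$ and $\mathcal J_n$ are bounded away from zero and infinity.

The variable $w_n^TT(I,e)$ has variance $v_n$. It is $m^{-1/2}$ times a sum of $m$ independent centered terms whose fourth moments are at most $Cd^C$. Lyapunov's theorem gives $(\hat\beta-\beta)/\hat V^{1/2}\xrightarrow{d}N(0,1)$. The bound on $\hat V$ follows from $v_n/\mathcal J_n^2\le1/\mathcal J_n$ and (S8). $\square$

### S4 Proof of (5) and Theorem 3

In the notation of Ye et al., the variance of GENIUS-MAWII is

$$
(nG^T\Omega^{-1}G)^{-1}+(nG^T\Omega^{-1}G)^{-2}E(U_i^T\Omega^{-1}U_i).
$$

Here $G=-g/\sqrt n$, $\Omega$ is the covariance of the moments, and $U_i$ is the residual from regressing their centered derivative on the moments. By (S1), $\Omega=\sigma^2I+o(1)$ and $E(U_iU_i^T)=vI+o(1)$ in operator norm. The variance is thus asymptotic to $\sigma^2(\mu^2+mv)/\mu^4$, which is (5).

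(a) For $b\in\mathbb R^p$ and $f\in\mathcal H$,

$$
E\big[ue^{ib^T\bar a+i(\theta+N)(f)}\big]=e^{-\|f\|^2/2}\,E\big[ue^{ib^T\bar a+i\langle\theta,f\rangle}\big].
$$

By uniqueness of characteristic functions, $\kappa=0$ if and only if $E(u\mid\bar a,\theta)=0$. The pairs $(\bar a,\theta)$ and $(a,s)$ determine each other, because $c=\langle\theta,r\rangle$.

(b) Let $X=(\theta+N)(x^\perp)=\nu u+N(x^\perp)$. The projection of $u$ on the span of $X$ is $\nu X/(\nu^2+v)$, and its second moment is $\kappa_{\rm CUE}^2$. This proves the inequality. Equality holds exactly when this projection equals $E(u\mid\bar a,\theta+N)$.

Let $X'$ consist of $\bar a$ and the restriction of $\theta+N$ to the orthogonal complement of $x^\perp$. Then $N(x^\perp)\sim N(0,v)$ is independent of $(u,X')$. If $p(\cdot\mid X')$ is the conditional density of $X$, Tweedie's formula gives

$$
E(\nu u\mid X,X')=X+v\,\partial_X\log p(X\mid X').
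$$

Equality therefore holds if and only if $X$ given $X'$ is $N(0,\nu^2+v)$. Dividing characteristic functions by that of $N(x^\perp)$ shows that this is equivalent to $u$ being standard normal and independent of $X'$. Removing the remaining noise in the same way shows that $u$ is independent of $X'$ if and only if it is independent of $(\bar a,\theta_1)$.

(c) The first coordinate $\xi_1$ in Lemma S2 has $E\xi_1^2=1$, by the definition of $\Lambda_n$. Hence $\kappa^2\ge(Eu\xi_1)^2=(Eua_1)^2$. Since $\Lambda_n$ is lower triangular,

$$
m^{-1}\sum_ju_ja_{j1}=\cos(g,\gamma)\,(1-1/F_{\rm IV})^{1/2}.
$$

The left side converges to $Eua_1$.

(d) We have $\nu u=\langle\theta,x\rangle$. Predicting this by $(\theta+N)(f)$ gives

$$
\nu^2\kappa^2\ge\sup_{f\in\mathcal H}\big\{2\langle x,Kf\rangle-\langle f,(K+I)f\rangle\big\}=\langle x,K^2(K+I)^{-1}x\rangle .
$$

If $\Lambda$ is invertible, then $\bar a=0$. If also $\theta$ is centered Gaussian, the conditional mean is linear and equality holds. $\square$
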